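# A Direct Proof of Differential Privacy for Augmented Shuffle Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the augmented shuffle model of DP (Differential Privacy), the shuffler may discard reports at random and insert dummies. Murakami, Sei, and Eriguchi showed that their local-noise-free protocol in this model is $(\varepsilon,\delta)$-DP, even under collusion with users, whenever an associated one-bit mechanism is $(\frac\varepsilon2,\frac\delta2)$-DP. However, their proof passes through two lemmas and three reductions. It ends with an appeal to group privacy, which gives a larger $\delta$ than stated and has to be replaced by a composition theorem.

In this paper, we prove the full theorem from the definition of DP. We write the adversary's weighted error as a double sum and bound it term by term, without any auxiliary lemma or cited result. The same computation replaces $\delta$ by $\delta-\delta^2/4$, and it yields half the published $\delta$ for the binomial and geometric protocols.

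## 1. Introduction

DP (Differential Privacy) [2] limits what a released statistic reveals about any one user. In the shuffle model [3], an intermediate server permutes the users' reports before the data collector sees them. The noise usually comes from the users, so users who collude with the collector can weaken the privacy of the others.

Murakami, Sei, and Eriguchi [1] avoid this problem by moving all the noise to the shuffler, which samples the reports and adds a random number of dummies for each item. Their main theorem [1, Theorem 2] derives the privacy of this protocol, with or without collusion, from the privacy of a mechanism with a one-bit input. All three of their concrete protocols rely on it.

However, the existing proof has two drawbacks. First, it is indirect. It replaces the shuffled list by a histogram. It then removes, in turn, the colluders' inputs, the other users' contributions, and all but two bins.

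Second, it combines the last two bins by group privacy. Chaining two $(\frac\varepsilon2,\frac\delta2)$ guarantees gives the additive term $(1+e^{\varepsilon/2})\frac\delta2$, which exceeds $\delta$ whenever $\varepsilon,\delta>0$. The theorem is nevertheless true. The bins are independent, so one can invoke composition for approximate DP instead, as Balcer and Cheu [4] do for a related protocol. This repaired argument is the simplest complete proof that we know of. It keeps all the reductions and leaves the decisive inequality to an external theorem.

In this work, we give a proof that needs neither. We fix the adversary's event and average over all the irrelevant randomness at once. This leaves a single weight in $[0,1]$. When DP is written as a bound on testing errors, that weight only selects a convex combination of two products, so its value does not matter.

**Our Contributions.**

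- We prove [1, Theorem 2], for every dummy-count distribution, sampling probability, and set of colluders, by one identity and one termwise inequality. The whole proof is Appendix A.1.
- The proof gives an explicit value of $\delta$. Evaluating it yields short privacy proofs for the three protocols of [1], with $\delta$ halved in the two approximate ones.
- We show by an example that group privacy alone cannot give the theorem.

## 2. Related Work

**Augmented Shuffle DP.** The protocol, the one-bit mechanism, and the theorem are due to [1]. The same authors later treat large domains [5] and trusted processors [6], and both papers quote the theorem from [1]. Feldman *et al.* [7] use dummies to hide batch sizes and analyze them through dominating pairs of distributions.

**Shuffled Histograms.** Apart from [1], the closest argument is that of Balcer and Cheu [4, Theorem 3.2(i)], who compose a binary protocol over the two bins that change. Cheu and Zhilyaev [8] also reduce to two coordinates. We keep from [1, 4, 8] the observation that only two items matter. We do not need the equivalence between shuffled lists and histograms [9], only the fact that shuffling forgets the initial order.

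**Testing and Composition.** The testing form of DP, (2) below, is due to Wasserman and Zhou [10] and Kairouz *et al.* [11]. Bounding testing errors by a sum of pointwise minima is the classical argument of Neyman–Pearson and Le Cam. Basic composition for approximate DP is proved in [12]. The product form $1-(1-\delta_1)(1-\delta_2)$, and the truncation of one distribution by a multiple of another, appear in work on optimal composition [11, 13, 14].

Our termwise inequality is an instance of these ideas, and we claim no new composition theorem. Our contribution is to apply it directly to the collector's view, where it also makes the reductions in [1] unnecessary.

## 3. Preliminaries

### 3.1 Notations

There are $n$ users and $d$ items, and $[n]=\{1,\ldots,n\}$. A database is a tuple $D=(x_1,\ldots,x_n)\in[d]^n$. The set $\Omega\subsetneq[n]$ indexes the colluding users. Sums over $k$ and $l$ range over $\mathbb Z_{\ge0}$. We write $y_+=\max\{y,0\}$.

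### 3.2 DP (Differential Privacy)

Two databases are *$\Omega$-neighboring* [15] if they differ in exactly one position and that position lies outside $\Omega$.

**Definition 1.** Let $\varepsilon\ge0$ and $\delta\ge0$. An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-DP for $\Omega$-neighboring databases* if every such pair $D,D'$ and every set $S$ of outputs satisfy

$$\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta. \tag{1}$$

For $\Omega=\emptyset$, we call $\mathcal M$ *$(\varepsilon,\delta)$-DP*.

Taking the complement of the first event rewrites (1) as

$$\Pr[\mathcal M(D)\notin S]+e^\varepsilon\Pr[\mathcal M(D')\in S]\ge1-\delta. \tag{2}$$

### 3.3 The Local-Noise-Free Protocol

Fix a distribution $\mathcal D$ on $\mathbb Z_{\ge0}$ and a probability $\beta\in[0,1]$. On input $D$, the shuffler $\mathcal G_{\mathcal D,\beta}$ of [1] performs three steps, in which all random choices are independent.

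- **Random Sampling.** It draws $a_1,\ldots,a_n\sim\mathrm{Ber}(\beta)$ and keeps $x_i$ when $a_i=1$.
- **Dummy Data Addition.** It draws $z_1,\ldots,z_d\sim\mathcal D$ and appends $z_j$ copies of each item $j$.
- **Random Shuffling.** It outputs the resulting list in a uniformly random order.

A collector colluding with $\Omega$ sees

$$\mathcal G^*_{\mathcal D,\beta}(D)=\big(\mathcal G_{\mathcal D,\beta}(D),\,(x_i)_{i\in\Omega}\big).$$

The *binary input mechanism* is $\mathcal M_{\mathcal D,\beta}(x)=ax+z$, with independent $a\sim\mathrm{Ber}(\beta)$ and $z\sim\mathcal D$. Its two inputs, $0$ and $1$, are neighbors. We denote its output distributions on these inputs by

$$P(k)=\Pr[z=k],\qquad Q(k)=\Pr[a+z=k].$$

## 4. Proposed Analysis

Section 4.1 explains the idea, and Section 4.2 states the theorem. Section 4.3 applies it to the protocols of [1], and Section 4.4 compares our proof with the existing one. Appendix A contains the proofs.

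### 4.1 Motivation and Overview

**Motivation.** Each reduction in [1] removes something that does not depend on the victim's input. It should therefore be possible to handle all of them together.

**Overview.** Suppose that the victim holds item $j$ in $D$ and item $j'$ in $D'$. Let $k$ and $l$ count the copies of $j$ and $j'$ that come from the victim and the dummies. Their joint distribution is $Q(k)P(l)$ under $D$ and $P(k)Q(l)$ under $D'$. Everything else is generated identically in the two cases.

Put $t=e^{\varepsilon/2}$. The left side of (2) is then a sum of convex combinations of

$$Q(k)\cdot P(l)\qquad\text{and}\qquad tP(k)\cdot tQ(l).$$

We bound both products by taking the smaller first factor and the smaller second factor. The double sum then splits into the product of

$$w_1=\sum_k\min\{Q(k),tP(k)\}\qquad\text{and}\qquad w_0=\sum_l\min\{P(l),tQ(l)\}.$$

Each of these is the left side of (2) for the binary input mechanism and a suitable event.

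### 4.2 Privacy and Robustness

**Theorem 1** ([1, Theorem 2], sharpened). *Let $\Omega\subsetneq[n]$, $\varepsilon\ge0$, and $\delta\in[0,1]$. Suppose that $\mathcal M_{\mathcal D,\beta}$ is $(\frac\varepsilon2,\frac\delta2)$-DP. Then $\mathcal G_{\mathcal D,\beta}$ is $(\varepsilon,\delta)$-DP, and $\mathcal G^*_{\mathcal D,\beta}$ is $(\varepsilon,\delta)$-DP for $\Omega$-neighboring databases.*

*More precisely, both conclusions hold for all $\mathcal D$ and $\beta$ with $1-w_0w_1$ in place of $\delta$. Under the hypothesis, $1-w_0w_1\le\delta-\delta^2/4$.*

**Toy Example.** Take $n=1$, $d=2$, and $\beta=1$, and let $\mathcal D$ be uniform on $\{0,\ldots,m-1\}$ with $m\ge2$. The hypothesis holds for every $\varepsilon$ with $\delta=2/m$. Consider the event that item 1 appears $m$ times or item 2 does not appear. Its probability is $1-(1-1/m)^2$ on input 1 and zero on input 2. Thus the bound $\delta-\delta^2/4$ is attained.

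**Remark.** The poisoning guarantee [1, Theorem 3] is a separate statement that does not involve DP. We recall its argument for completeness. Let $\beta>0$ and let $\mathcal D$ have mean $\mu$. If $c$ of the $N$ submitted reports equal $j$, the output count $h_j$ has mean $\beta c+\mu$. Hence the estimate $(h_j-\mu)/(\beta N)$ is unbiased. Suppose that the target items have total frequency $f_T$, and that $b$ of $n'$ fake users report a target. The expected gain is $\frac{nf_T+b}{n+n'}-f_T$, whose maximum is $\frac{n'}{n+n'}(1-f_T)$.

### 4.3 SBin-Shuffle, SAGeo-Shuffle, and S1Geo-Shuffle

To analyze a concrete protocol, it suffices to bound $w_0$ and $w_1$.

**Corollary 1.** *Both conclusions of Theorem 1 hold in each of the following cases.*

*(a) SBin-Shuffle. Let $\mathcal D$ be the binomial distribution $B(M,\frac12)$. For any $s\ge1+\frac2M$, put $\eta=\frac{M(s-1)-2}{M(s+1)}$. Then one can take*

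$$\varepsilon=2\log(1-\beta+\beta s),\qquad \delta=2\beta e^{-\eta^2M/2}.$$

*(b) SAGeo-Shuffle. Let $\varepsilon>0$, $t=e^{\varepsilon/2}$, $\beta\in[1-\frac1t,1]$, and $\nu\in\mathbb Z_{\ge0}$. Put $q_l=\frac{1/t-1+\beta}{\beta}$ and $q_r=\frac{\beta}{t-1+\beta}$. Let $P(k)=q_l^{\nu-k}/\kappa$ for $0\le k<\nu$ and $P(k)=q_r^{k-\nu}/\kappa$ for $k\ge\nu$, where $\kappa$ normalizes $P$. Then one can take*

$$\delta=P(0)\,(1-t+\beta t).$$

*In particular, S1Geo-Shuffle ($\beta=1-\frac1t$, $\nu=0$) has $\delta=0$.*

These values of $\delta$ are half of those in [1, Theorems 5 and 6], where $s$ is written $e^{\varepsilon_0}$.

### 4.4 Comparison with the Existing Proof

Table 1 lists the steps of the proof in [1, Appendices B.2–B.4] and what replaces them.

**Table 1.** The two proofs. The weight $\varphi$ and display (3) appear in Appendix A.1.

| Task | Proof in [1] | This paper |
|---|---|---|
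| Pass to a histogram | Lemmas 1 and 2 | Not needed |
| Remove the colluders' inputs | First reduction | Absorbed in $\varphi$ |
| Remove the other users | Second reduction | Absorbed in $\varphi$ |
| Remove the other items | Third reduction | Absorbed in $\varphi$ |
| Combine the two items | Group privacy (composition is needed) | Termwise minimum in (3) |

The gap in the last step cannot be closed by a better group privacy bound. Privacy under insertion and deletion does not imply the stated guarantee under replacement, even for a shuffler that only adds dummies.

**Proposition 1.** *For $d=2$ and $\beta=1$, there are dependent dummy counts $(z_1,z_2)$ with the following two properties. The shuffler satisfies (1) with parameters $(\log2,\frac13)$ whenever one user is inserted or deleted. For $n=1$, it is not $(\varepsilon,\frac23)$-DP under replacement for any $\varepsilon$.*

Our proof uses the independence of the dummy counts when it writes the joint distributions as $Q(k)P(l)$ and $P(k)Q(l)$.

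## 5. Conclusions

We proved the privacy and collusion theorem of [1] by a termwise bound on one double sum. The proof uses only the definitions and avoids the group privacy step of the original argument. It also shows that the binomial and asymmetric geometric protocols, without modification, achieve half the $\delta$ stated in [1].

## Appendix A. Proofs of Statements in Section 4

### A.1 Proof of Theorem 1

We drop the subscripts $\mathcal D,\beta$. Fix a set $S$ of outputs. Let $D$ and $D'$ differ at a user $v\notin\Omega$, who holds $j$ in $D$ and $j'\ne j$ in $D'$.

For $k,l\ge0$, consider the following experiment. Shuffle together $k$ copies of $j$, $l$ copies of $j'$, the sampled values of all users except $v$, and the dummies of all items except $j$ and $j'$. Output this list together with $(x_i)_{i\in\Omega}$. Let $\varphi(k,l)\in[0,1]$ be the probability that the output lies in $S$. It is the same for $D$ and $D'$, which agree outside $v$.

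A uniformly shuffled list has the same distribution whatever its initial order. So $\mathcal G^*$ is this experiment with $(k,l)=(a_v+z_j,\,z_{j'})$ on $D$, and with $(k,l)=(z_j,\,a_v+z_{j'})$ on $D'$. Since all random choices are independent and $e^\varepsilon=t^2$,

$$
\begin{aligned}
&\Pr[\mathcal G^*(D)\notin S]+e^\varepsilon\Pr[\mathcal G^*(D')\in S]\\
&\quad=\sum_{k,l}\Big[(1-\varphi(k,l))\,Q(k)\cdot P(l)+\varphi(k,l)\,tP(k)\cdot tQ(l)\Big]\\
&\quad\ge\sum_{k,l}\min\{Q(k),tP(k)\}\cdot\min\{P(l),tQ(l)\}\;=\;w_1w_0.
\end{aligned}\tag{3}
$$

This is (2) for $\mathcal G^*$ with $1-w_0w_1$ in place of $\delta$. Taking $\Omega=\emptyset$ gives the same for $\mathcal G$.

Now assume the hypothesis and put $A=\{k:Q(k)>tP(k)\}$. By (2),

$$w_1=\Pr[\mathcal M(1)\notin A]+t\Pr[\mathcal M(0)\in A]\ge1-\tfrac\delta2.$$

Exchanging the inputs $0$ and $1$ gives $w_0\ge1-\frac\delta2$. Hence $1-w_0w_1\le\delta-\delta^2/4\le\delta$. ∎

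### A.2 Proof of Corollary 1

Let $R(k)=P(k-1)$, with $R(0)=0$, so that $Q=(1-\beta)P+\beta R$. Omitting the argument $k$, we have

$$1-w_1=\sum_k(Q-tP)_+,\qquad 1-w_0=\sum_k(P-tQ)_+.$$

Since $w_0,w_1\le1$, the sum of these two quantities is at least $1-w_0w_1$.

**(a)** Here $t=1-\beta+\beta s\in[1,s]$. Expanding gives

$$Q-tP=\beta(R-sP),\qquad P-tQ=\beta(P-sR)-\beta(s-t)(P-R).$$

Wherever $P>tQ$, we have $P>Q$ and hence $P>R$. Therefore $(P-tQ)_+\le\beta(P-sR)_+$. The reflection $k\mapsto M+1-k$ exchanges $P$ and $R$, so both $1-w_0$ and $1-w_1$ are at most $\beta\sum_k(P-sR)_+$.

For $0\le k\le M$ we have $R(k)/P(k)=k/(M+1-k)$. Thus $P(k)>sR(k)$ exactly when $k<\frac{M+1}{s+1}=\frac{(1-\eta)M}{2}$. Hoeffding's inequality [16] states that $\Pr[z\le\frac M2-r]\le e^{-2r^2/M}$ for $z\sim B(M,\frac12)$ and $r\ge0$. As $\eta\ge0$,

$$\sum_k(P-sR)_+\le\Pr\Big[z<\tfrac{(1-\eta)M}{2}\Big]\le e^{-\eta^2M/2}.$$

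Hence $1-w_0w_1\le2\beta e^{-\eta^2M/2}$.

**(b)** For $1\le k\le\nu$, we have $R=q_lP$ and hence $Q=P/t$. For $k>\nu$, we have $R=P/q_r$ and hence $Q=tP$. Finally, $Q(0)=(1-\beta)P(0)$. So $w_1=1$, and only $k=0$ contributes to $1-w_0$. Its contribution is $P(0)(1-t+\beta t)$. ∎

### A.3 Proof of Proposition 1

Let $W\sim B(2,\frac12)$, and let $U$ be independent of $W$ and uniform on $\{0,\ldots,8\}$. Put $(z_1,z_2)=(W+U,\,U)$.

Given its item counts $(h_1,h_2)$, the output is uniformly ordered, so it suffices to compare the counts. Use the coordinates $(h_1-h_2,\,h_2)$. The dummies contribute $(W,U)$. A user contributes $(1,0)$ for item 1 and $(-1,1)$ for item 2.

Compare the distribution of $(W,U)$ with its translate by either vector. Where both are positive, their ratio lies in $[\frac12,2]$. Each puts mass at most $1-\frac34\cdot\frac89=\frac13$ outside the support of the other. The remaining users translate both distributions equally. This proves (1) with parameters $(\log2,\frac13)$ for insertion and deletion.

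With a single user, the event $h_1-h_2\ge2$ has probability $\frac34$ on input 1 and probability zero on input 2. Since $\frac34>\frac23$, the shuffler is not $(\varepsilon,\frac23)$-DP under replacement for any $\varepsilon$. ∎
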